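\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bsym}{\beta_{sym}}

\title{A Short Proof of Partial Identification with Nonlinear Measurements of a Latent Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ogut and Yin (2026). The theorem concerns a latent regressor seen through several noisy sources whose curvature, relative to slope, is at most $B$. It states that a symmetric ratio of covariances recovers the structural coefficient up to a relative error of $B^2(\kappa_4-1-\kappa_3^2)/8+O(B^3)$, where $\kappa_3$ and $\kappa_4$ are the latent skewness and kurtosis, and that the leading term cannot be improved. The original proof expands three covariances and then verifies two cancellations. We first regress each measurement function on the latent variable. The error is then an exact function of the normalized covariance between two residuals, each of order $B$, and no cancellation is needed. The argument yields the full theorem, including sharpness, together with an explicit interval that has no remainder term.
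\end{abstract}

\section{Introduction}

Applied researchers often have several scores for a regressor that they cannot observe. Occupational exposure to artificial intelligence is a recent example, with scores built from language-model ratings of tasks (Eloundou et al., 2024) and from occupational abilities (Felten, Raj, and Seamans, 2021). When two scores are linear in the latent variable and have uncorrelated errors, three covariances determine the structural coefficient. When the scores are nonlinear, the same formula is biased.

Ogut and Yin (2026) show that the bias is small under a bound on curvature. Their Theorem 1 places the coefficient in an interval around the covariance formula. The width of the interval is quadratic in the bound, does not involve the source loadings, and is sharp to second order. In their proof, the quadratic rate and its constant emerge after two groups of terms have cancelled. One group comes from skewness and the other from Taylor remainders.

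This paper proves the theorem without either cancellation. The change is to measure each source by its regression slope on the latent variable, instead of by its derivative at zero. Both groups of terms are part of that slope, and the covariance formula is invariant to slopes. What is left is the covariance of two regression residuals. To first order, both residuals are multiples of the residual of the squared latent variable. The rate, the constant, and the sharpness claim all follow from this fact.

The closest antecedent is the proof of Ogut and Yin, which is the only earlier proof known to us. The model, the estimator, the theorem, and the reading of its constant as a residual variance are theirs. The tools used here are classical. The covariance formula is the one-factor formula for a loading (Spearman, 1927; Anderson and Rubin, 1956), and projecting a mismeasured variable on its true value is standard in work on nonclassical measurement error (Bound, Brown, and Mathiowetz, 2001). The contribution is the shorter argument obtained by projecting before expanding.

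Section 2 sets out the model. Section 3 states the results and compares the two proofs. Section 4 concludes. Appendix A contains the proofs, which use no result of Ogut and Yin.

\section{The Measurement Model}

\subsection{Setup}

An outcome $Y$ and measurements $M^{(1)},\ldots,M^{(S)}$ depend on a latent scalar $E$ through
\begin{equation}
Y=\beta E+\varepsilon,\qquad \E[\varepsilon\mid E]=0,\qquad M^{(s)}=\mu_s(E)+U^{(s)}. \label{eq:model}
\end{equation}
We follow Ogut and Yin in taking any controls to have been partialled out, so that the model describes the residualized variables. As in their paper, the covariances of $Y$ with the measurements are presumed to exist. We write $\|Z\|=\E[Z^2]^{1/2}$.

\subsection{Assumptions}

The assumptions are numbered to match those of Ogut and Yin.

\medskip\noindent\textbf{Assumption 1. Location and scale.}\\
$\E[E]=0$ and $\E[E^2]=1$. Write $\kappa_3=\E[E^3]$ and $\kappa_4=\E[E^4]$.

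\medskip\noindent\textbf{Assumption 2. Source errors.}\\
Each $U^{(s)}$ has finite variance, and
\[
\E[U^{(s)}\mid E,\{U^{(t)}:t\ne s\}]=0,\qquad \E[U^{(s)}\mid \varepsilon,E]=0.
\]

\noindent\textbf{Assumption 3. Smoothness.}\\
On an interval containing zero and the support of $E$, each $\mu_s$ has three continuous derivatives. The loading $c_s=\mu_s'(0)$ is positive. Write $\gamma_s=\mu_s''(0)$.

\medskip\noindent\textbf{Assumption 4. Curvature bound.}\\
For a fixed constant $C$ and all $s$, $|\gamma_s|\le Bc_s$ and $\sup|\mu_s'''|\le CB^2c_s$.

\medskip\noindent\textbf{Assumption 5. Sampling.}\\
The data are $n$ independent draws from the model, and $\E[E^6]<\infty$.

\subsection{Discussion of the assumptions}

These conditions are implied by those of Ogut and Yin, who also require $S\ge4$, homoskedastic errors with four moments, and eight moments of $E$. Two sources are enough here. The interval in Assumption 3 is implicit in their use of Taylor's formula. Section 3.5 discusses monotonicity and their normalization of the consensus scale.

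The theorem is a statement about small $B$. Throughout, $O(B^k)$ denotes a quantity bounded in absolute value by $KB^k$ for all $B\le B_0$, where $K$ and $B_0>0$ depend only on $C$ and $\E[E^6]$. In particular, they do not depend on $\beta$, the loadings, or the number of sources.

\subsection{Half-averages}

Split the sources into nonempty disjoint sets $S_1$ and $S_2$. The estimator below is computed from the average measurement in each set, and it is unchanged when either average is multiplied by a positive number. We may therefore analyze the rescaled averages
\begin{equation}
M_j=\frac{1}{w_j}\sum_{s\in S_j}M^{(s)}=f_j(E)+U_j,\qquad w_j=\sum_{s\in S_j}c_s, \label{eq:half}
\end{equation}
where $f_j=w_j^{-1}\sum_{s\in S_j}\mu_s$ and $U_j=w_j^{-1}\sum_{s\in S_j}U^{(s)}$. The relative curvature of set $j$ is $h_j=f_j''(0)$. Summing Assumption 4 over $S_j$ gives
\begin{equation}
f_j'(0)=1,\qquad |h_j|\le B,\qquad \sup|f_j'''|\le CB^2. \label{eq:f}
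\end{equation}

\section{Identification}

Section 3.1 gives an exact formula for the limit of the estimator, and Section 3.2 derives the interval from it. The remaining subsections give an example, compare the argument with earlier work, and describe its scope.

\subsection{Population limit}

Let $\sigma_{Yj}=\Cov(Y,M_j)$ and $\sigma_{12}=\Cov(M_1,M_2)$. When $\sigma_{12}\neq0$, the symmetric estimand is
\begin{equation}
\bsym=\operatorname{sign}\!\left(\frac{\sigma_{Y2}}{\sigma_{12}}\right)\left|\frac{\sigma_{Y1}\sigma_{Y2}}{\sigma_{12}}\right|^{1/2}. \label{eq:sym}
\end{equation}
The estimator $\hat\beta_{sym}$ is the same function of the sample covariances. Ogut and Yin define it when the ratio under the root is positive. The form \eqref{eq:sym} agrees with theirs in that case and also covers $\beta=0$.

By Assumption 1, the variables $1$ and $E$ are orthonormal. For square-integrable $Z$, the residual from regressing $Z$ on them is
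\[
Z^{\perp}=Z-\E[Z]-\Cov(Z,E)\,E.
\]
The map $Z\mapsto Z^\perp$ is linear, sends $1$ and $E$ to zero, and satisfies $\|Z^\perp\|\le\|Z\|$. The regression slope and the residual of set $j$ are
\[
\lambda_j=\Cov(f_j(E),E),\qquad r_j=f_j(E)^\perp .
\]

\noindent\textbf{Proposition 1. Exact population limit.}\\
Let Assumptions 1 through 5 hold. If $\lambda_1,\lambda_2>0$ and $\omega=\E[r_1r_2]/(\lambda_1\lambda_2)>-1$, then $\operatorname{plim}\hat\beta_{sym}=\bsym$ and
\begin{equation}
\beta=\bsym\sqrt{1+\omega}. \label{eq:exact}
\end{equation}

Nonlinearity thus matters only when the two residuals are correlated. If either half-average is linear in $E$, the estimator is consistent, whatever the curvature of the other.

\subsection{The identified set}

The next result is Theorem 1 of Ogut and Yin (2026).

\medskip\noindent\textbf{Theorem 1. The second-order interval and its sharpness.}\\
Let Assumptions 1 through 5 hold, and set
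\[
V=\kappa_4-1-\kappa_3^2,\qquad \Delta=\tfrac18B^2V.
\]
\begin{enumerate}
\item[(a)] $V$ is the variance of the residual from regressing $E^2$ on $(1,E)$. Hence $V\ge0$.
\item[(b)] For small $B$, $\operatorname{plim}\hat\beta_{sym}=\bsym$ and
\begin{equation}
\beta=\bsym\left(1+\tfrac18h_1h_2V+O(B^3)\right). \label{eq:main}
\end{equation}
In particular, $|\beta-\bsym|\le|\bsym|\,(\Delta+O(B^3))$.
\item[(c)] Fix $\beta$, the loadings, and the joint law of $E$ and the errors. For every $d\in[-\Delta,\Delta]$, there are measurement functions satisfying Assumptions 3 and 4, and so having $(h_1,h_2)\in[-B,B]^2$, for which $\beta=\bsym(1+d+O(B^3))$.
\end{enumerate}

By \eqref{eq:main}, $|\bsym|\le2|\beta|$ for small $B$. For fixed $\beta$, the remainder in (b) is therefore the additive third-order term of the original statement. Up to that term, $\beta$ lies between $\bsym(1-\Delta)$ and $\bsym(1+\Delta)$. The endpoints may equally be written $\bsym/(1\pm\Delta)$, since $\Delta^2=O(B^4)$.

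Because Proposition 1 is exact, the same proof gives an interval at a fixed value of $B$.

\medskip\noindent\textbf{Corollary 1. An interval without remainder.}\\
Let Assumptions 1 through 5 hold, and set
\[
\eta=\tfrac16CB^2\|E^3\|,\qquad u=\tfrac12B\sqrt V+\eta,\qquad \ell=1-\tfrac12B|\kappa_3|-\eta .
\]
If $u<\ell$, then $\beta$ lies between $\bsym\sqrt{1-u^2/\ell^2}$ and $\bsym\sqrt{1+u^2/\ell^2}$.

\subsection{Gaussian benchmark}

Let $E$ be standard normal and let the measurement functions be quadratic, so that we may take $C=0$. Then $V=2$, $\lambda_j=1$, and $r_j=\tfrac12h_j(E^2-1)$. For $B<\sqrt2$, Proposition 1 gives
\[
\beta=\bsym\sqrt{1+h_1h_2/2}.
\]
Every point of the interval in Corollary 1 is attained in this case. Expanding the root gives the half-width $\Delta=B^2/4$ reported by Ogut and Yin.

\subsection{Relation to existing arguments}

Ogut and Yin (2026, Appendices A.1 and A.2) insert Taylor's formula directly into the three covariances, which produces six terms for $\sigma_{12}$. The covariances of $E$ with the Taylor remainders are of order $B^2$, the order of the answer. They must therefore be followed through the numerator and denominator of \eqref{eq:sym} until they cancel. The outcome is a quotient of two polynomials in $(h_1,h_2)$, and a second calculation shows that their first-order skewness terms cancel as well. The projection of $E^2$ on $(1,E)$ is brought in afterwards to determine the sign of the surviving constant.

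Here that projection is the first step. The skewness term and the remainder covariance both sit inside $\lambda_j$, and the only fact needed about $\lambda_j$ is that it equals $1+O(B)$. The quotient of polynomials is never formed, and $V$ enters as a squared norm from the start. For sharpness we keep their choice of a common relative curvature within each set, with an explicit pair in place of their continuity argument.

Formula \eqref{eq:sym} also underlies triple collocation in geophysics (McColl et al., 2014). In that literature, Yilmaz and Crow (2014) analyze errors that are correlated with the signal or with each other, and Zwieback et al.\ (2016) study quadratic measurement relations. Proposition 1 is the elementary correlated-errors calculation for a one-factor model, applied with $r_j+U_j$ as the error, and we claim no novelty for that calculation. The inequality $V\ge0$ goes back to Pearson (1916).

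\subsection{Scope of the result}

Sharpness in part (c) has the meaning given to it by Ogut and Yin: the constant cannot be reduced using only $(B,\kappa_3,\kappa_4)$. It does not rule out further information in the full distribution of the data. Two additional restrictions appear in their discussion of the model. Neither affects parts (a) and (b), but both bear on which curvature pairs are admissible.

The first is the normalization that $\sum_s\mu_s$ is affine. Ogut and Yin do not impose it on their interval or in their sharpness proof, and neither does part (c). They observe that, with an equal split, it fixes the sign of the second-order term. Proposition 1 makes the observation exact for any split. The normalization gives $w_1r_1+w_2r_2=0$, so $\omega\le0$ and $|\beta|\le|\bsym|$ whenever the proposition applies.

The second is monotonicity. Ogut and Yin describe the sources as monotone, although their formal condition is $c_s>0$. If $C\ge\tfrac12$, part (c) also holds with functions that increase on the whole line. In the proof, use
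\[
\mu_s(x)=c_s\left(x+\tfrac12h_jx^2+\tfrac1{12}h_j^2x^3\right),\qquad s\in S_j,
\]
for which $\mu_s'(x)=c_s(1+h_jx/2)^2$ and $\mu_s'''=c_sh_j^2/2$. The threshold cannot be lowered when $E$ has full support. Monotonicity then gives $0\le f_j'(x)\le1+h_jx+\tfrac12CB^2x^2$ for all $x$, and hence $h_j^2\le2CB^2$. This is the usual argument for the inequality of Glaeser (1963).

\section{Conclusion}

The curvature-bounded interval follows from one regression and one use of Taylor's formula. The symmetric estimator removes the regression slopes of the two half-averages exactly, and its error is governed by the covariance of their residuals. Each residual is of first order in the curvature bound, so the error is of second order. Estimation of the bound and inference on the interval are separate questions, treated by Ogut and Yin (2026) and not revisited here.

\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

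Anderson, T. W., and Herman Rubin. 1956. ``Statistical Inference in Factor Analysis.'' In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~5, 111--150. Berkeley: University of California Press.

Bound, John, Charles Brown, and Nancy Mathiowetz. 2001. ``Measurement Error in Survey Data.'' In \emph{Handbook of Econometrics}, Vol.~5, 3705--3843. Amsterdam: Elsevier.

Eloundou, Tyna, Sam Manning, Pamela Mishkin, and Daniel Rock. 2024. ``GPTs are GPTs: Labor Market Impact Potential of LLMs.'' \emph{Science} 384 (6702): 1306--1308.

Felten, Edward W., Manav Raj, and Robert Seamans. 2021. ``Occupational, Industry, and Geographic Exposure to Artificial Intelligence: A Novel Dataset and Its Potential Uses.'' \emph{Strategic Management Journal} 42 (12): 2195--2217.

Glaeser, Georges. 1963. ``Racine carr\'ee d'une fonction diff\'erentiable.'' \emph{Annales de l'Institut Fourier} 13 (2): 203--210.

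McColl, Kaighin A., Jur Vogelzang, Alexandra G. Konings, Dara Entekhabi, Mar\'ia Piles, and Ad Stoffelen. 2014. ``Extended Triple Collocation: Estimating Errors and Correlation Coefficients with Respect to an Unknown Target.'' \emph{Geophysical Research Letters} 41 (17): 6229--6236.

Ogut, Burhan, and Michelle Yin. 2026. ``Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor.'' arXiv:2607.12219.

Pearson, Karl. 1916. ``Mathematical Contributions to the Theory of Evolution, XIX: Second Supplement to a Memoir on Skew Variation.'' \emph{Philosophical Transactions of the Royal Society A} 216: 429--457.

Spearman, Charles. 1927. \emph{The Abilities of Man}. London: Macmillan.

Yilmaz, M. Tugrul, and Wade T. Crow. 2014. ``Evaluation of Assumptions in Soil Moisture Triple Collocation Analysis.'' \emph{Journal of Hydrometeorology} 15 (3): 1293--1302.

Zwieback, Simon, Chun-Hsu Su, Alexander Gruber, Wouter A. Dorigo, and Wolfgang Wagner. 2016. ``The Impact of Quadratic Nonlinear Relations between Soil Moisture Products on Uncertainty Estimates from Triple Collocation Analysis and Two Quadratic Extensions.'' \emph{Journal of Hydrometeorology} 17 (6): 1725--1743.
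\par}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{Appendix \Alph{section}.}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs}

By \eqref{eq:f}, $f_j$ grows at most cubically, so $f_j(E)$ is square integrable under Assumption 5.

\subsection{Proof of Proposition 1}

We have $\E[M_j\mid\varepsilon,E]=f_j(E)$ and $\E[Y\mid E]=\beta E$, so
\[
\sigma_{Yj}=\Cov(Y,f_j(E))=\beta\lambda_j .
\]
By Assumption 2, $U_1$ and $U_2$ are uncorrelated with each other and with functions of $E$. Since $f_j(E)$ is a constant plus $\lambda_jE+r_j$, with $r_j$ orthogonal to $1$ and $E$,
\[
\sigma_{12}=\lambda_1\lambda_2+\E[r_1r_2]=\lambda_1\lambda_2(1+\omega)>0 .
\]
Substitution in \eqref{eq:sym} gives $\bsym=\beta/\sqrt{1+\omega}$. The right side of \eqref{eq:sym} is continuous wherever $\sigma_{12}\ne0$, so the law of large numbers gives $\operatorname{plim}\hat\beta_{sym}=\bsym$. \hfill$\square$

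\subsection{Proof of Theorem 1}

(a) Let $Q=(E^2)^\perp$. The decomposition $E^2=1+\kappa_3E+Q$ is orthogonal, so $\kappa_4=1+\kappa_3^2+\|Q\|^2$. Thus $V=\|Q\|^2$.

\medskip\noindent
(b) By \eqref{eq:f} and Taylor's formula,
\[
f_j(E)=f_j(0)+E+\tfrac12h_jE^2+R_j,\qquad \|R_j\|\le\tfrac16CB^2\|E^3\|=O(B^2).
\]
Taking the slope and the residual of each side gives
\begin{equation}
\lambda_j=1+\tfrac12h_j\kappa_3+\E[ER_j]=1+O(B),\qquad r_j=\tfrac12h_jQ+R_j^\perp . \label{eq:lr}
\end{equation}
Since $|h_j|\le B$ and $\|R_j^\perp\|\le\|R_j\|=O(B^2)$, the Cauchy--Schwarz inequality yields
\[
\omega=\frac{\tfrac14h_1h_2\|Q\|^2+O(B^3)}{1+O(B)}=\tfrac14h_1h_2V+O(B^3).
\]
For small $B$ we thus have $\lambda_j>0$ and $\omega>-1$, and Proposition 1 applies. As $\omega=O(B^2)$, we have $\sqrt{1+\omega}=1+\tfrac12\omega+O(B^4)$, which gives \eqref{eq:main}. The inequality follows from $|h_1h_2|\le B^2$.

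\medskip\noindent
(c) Write $d=t\Delta$ with $|t|\le1$, and take $(h_1,h_2)=(B,tB)$. The functions $\mu_s(x)=c_s(x+\tfrac12h_jx^2)$, $s\in S_j$, satisfy Assumptions 3 and 4 and have these relative curvatures. Since $\tfrac18h_1h_2V=d$, the claim is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Corollary 1}

The exact formulas in \eqref{eq:lr} and the bound $\|R_j\|\le\eta$ hold for every $B$. They give $\lambda_j\ge\ell>0$ and $\|r_j\|\le u$. Hence $|\omega|\le u^2/\ell^2<1$, and the claim follows from \eqref{eq:exact}. \hfill$\square$

\end{document}
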